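# Very Deep Bias-Free ReLU Networks with Heavy-Tailed Priors Preserve a Single Random Feature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed shrinkage priors are placed on Bayesian neural networks (BNNs) partly in the hope that they preserve features in deep architectures. Gaussian priors do not: in a wide and very deep ReLU network, the ratio of two outputs depends only on the norms of the inputs. We determine what heavy tails change. We consider bias-free ReLU networks of large width $H$ and depth $L\le\exp(H^{1/4})$ on nonnegative inputs. The weights are i.i.d. and symmetric, with a power tail of index $\alpha\in(0,2)$ and mild regularity. This covers the horseshoe prior and the marginal R2D2 prior with $b<1$. First, the representations of any two inputs become proportional, with error $e^{-cL/\log H}$, and their ratio then stops changing. The depth scale $\log H$ is sharp. Second, the surviving feature is random and expressive. On finitely many non-proportional inputs, every neighbourhood of a positive pattern keeps a prior probability bounded below, uniformly over large widths and depths $L\ge2\log H$. Third, for $\alpha=1$, which includes the horseshoe and the R2D2 choice $b=1/2$, we find the exact limit law of the output ratio $f(x')/f(x)$ as $H\to\infty$ and $L/\log H\to\infty$. For non-proportional inputs the limit $\rho$ satisfies $\mathbb E\log|\rho-1|=\log(\|x'-x\|_1/\|x\|_1)$. Relative $\ell^1$ distances are therefore preserved exactly in geometric mean.

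## 1 Introduction

A prior on the weights of a network matters through the functions that it generates, and depth can damage these functions severely. Consider a bias-free ReLU network $f$ with Gaussian weights, and let first the width and then the depth grow. The correlation between any two outputs tends to one [5], so

$$f(x')/f(x)\longrightarrow \|x'\|_2/\|x\|_2 .$$

The prior forgets everything about an input except its norm.

Chan, Zhang, Yin and Yu [1] proposed the R2D2 prior [2] for BNNs. They argue that its heavy tail preserves features, and they report that its advantage grows with the number of layers. Their theory concerns posterior contraction and does not examine this mechanism. Favaro, Fortini and Peluchetti [8, Section 4.3] raise the related question of depth limits for networks with stable weights. Answering either question requires following several inputs through arbitrarily many layers, without a covariance kernel.

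We do so for bias-free ReLU networks with i.i.d. power-tailed weights and nonnegative inputs, at all depths up to $\exp(H^{1/4})$. Some upper limit on depth is unavoidable, because a layer is entirely inactive with probability $2^{-H}$. We find that heavy tails do not preserve a diverse set of features: after order $\log H$ layers only one is left. That one feature, however, is a non-degenerate random function of the input, and further layers do not erode it. Table 1 summarizes the comparison.

**Table 1.** The ratio $f(x')/f(x)$ in very deep bias-free ReLU networks.

| Prior on each weight | Tail index | Behaviour of the ratio |
|---|---|---|
| Gaussian (width, then depth) | none | constant $\Vert x'\Vert_2/\Vert x\Vert_2$ [5] |
| Marginal R2D2, $b<1$ | $2b$ | random, charges every interval of $(0,\infty)$ (Theorems 1–2) |
| Horseshoe, Cauchy, marginal R2D2 with $b=1/2$ | $1$ | explicit limit law (Theorem 3) |

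**Contribution summary:** In the setting above, under Conditions A.1–A.2, (1) we prove a non-asymptotic bound for the collapse and subsequent freezing of the representation, and show that its depth scale $\log H$ is sharp. (2) We prove that the surviving feature has full support among positive patterns, uniformly in width and depth. (3) At tail index one, we compute the limiting two-input law in closed form. It does not depend on the concentration of the prior at zero.

## 2 Related Works

**Shrinkage Priors for BNNs.** The horseshoe prior [3] was applied to networks in [4], and the R2D2 prior in [1]. Castillo and Egels [17] prove adaptive contraction rates for heavy-tailed weights. Such rates rely on exponentially small lower bounds for prior mass and do not describe a typical draw.

**Depth under Light Tails.** The degeneration of deep Gaussian priors is studied in [5, 6]. Li, Nica and Roy [7] obtain a non-degenerate limit at depth proportional to width by making the activation nearly linear. Kogler, Schwarz and Kittle [16] prove limit theorems for the norm of the signal in deep leaky ReLU networks. We leave the activation unchanged.

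**Heavy-Tailed Networks.** Stable infinite-width limits at fixed depth are proved in [8, 10]. Bordino, Favaro and Fortini [9] treat activations of linear growth and the extra logarithm in their normalization. Signal propagation and the onset of chaos under heavy tails are studied through Jacobians and linearized perturbations in [11, 12]. To our knowledge, these works do not give the joint behaviour of several inputs at depths far beyond $\log H$.

**Products of Random Matrices.** For exactly stable entries, the logarithm of the norm of one propagated vector is a random walk [13, 14]. Comets, Moreno and Ramírez [14] show, for positive stable entries, that its variance per step is of order $1/\log H$. The same time scale appears in the selection model of Brunet, Derrida, Mueller and Munier [15], where one individual occasionally takes over the population. These are the closest predecessors of our proof, and we borrow that picture from them. Measuring alignment by an area is classical for linear maps [18], and Lemma 1(c) is a version of the single big jump principle [19].

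## 3 Preliminaries

**Deep Neural Network.** Let $\sigma(z)=\max(z,0)$ act coordinatewise. For $x\in\mathbb R_+^d\setminus\{0\}$, define

$$h^0(x)=x,\qquad h^l(x)=\tau_l\,\sigma\big(W_lh^{l-1}(x)\big)\in\mathbb R_+^H,\qquad f_L(x)=\langle w,h^L(x)\rangle .$$

The entries of $W_1,W_2,\dots$ and $w$ are i.i.d. with law $\pi$. The global scales $\tau_l>0$ are arbitrary and may be random, since they cancel from every quantity we study. We write $\bar L=\exp(H^{1/4})$.

**Alignment and Ratio.** Put $\|p\|=(\sum_j|p_j|^\alpha)^{1/\alpha}$. For two inputs with nonzero representations, let

$$\delta_l=\min_{v\ge0}\frac{\|h^l(x')-v\,h^l(x)\|}{\|h^l(x')\|}\in[0,1],\qquad r_l=\frac{\|h^l(x')\|}{\|h^l(x)\|}.$$

If $\delta_l=0$ for all pairs of inputs, all neurons of layer $l$ compute multiples of one function. The ratios $r_l$ describe that function.

**The Marginal R2D2 Prior.** Given $\lambda\sim\mathrm{BetaPrime}(a_\pi,b)$, the weight is Laplace with scale $(\lambda/2)^{1/2}$. As in the theoretical analysis of [1], different weights are independent. The horseshoe prior is $\mathcal N(0,\lambda)$ with $\lambda\sim\mathrm{BetaPrime}(1/2,1/2)$.

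## 4 Methodology

This section describes the argument informally. The proofs are in the Appendix.

### 4.1 The Depth Scale

The contribution of a neuron to $\|h^l\|^\alpha$ has a tail proportional to $1/s$. The total is therefore spread evenly over about $\log H$ dyadic scales. A neuron at an intermediate scale has one large incoming weight and copies its parent. Neurons at the lowest scales mix many parents and create new features. With probability of order $1/\log H$, one neuron at the highest scale dominates the layer. Features are thus created and lost on the depth scale $\log H$.

### 4.2 A Soft Minimum as a Lyapunov Function

Write $p=h^l(x)$ and $q=h^l(x')$. Near alignment, $\log\|q-vp\|$ has almost the same mean increment as $\log\|q\|$ for each fixed $v$. Contraction comes only from re-optimizing $v$. We capture this by replacing $1/\delta_l$ with the comparable quantity

$$\|p\|\,\|q\|\int_0^\infty\|q-vp\|^{-2}\,dv .$$

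Jensen's inequality shows that its logarithm nearly cannot decrease on average, and a dominating neuron makes the inequality strict by a fixed amount. Two bounded corrections absorb the errors caused by the ReLU kink and by non-stable weights.

### 4.3 A Conservation Law at Tail Index One

For real $s,t$,

$$|\sigma(s)-\sigma(t)|+|\sigma(-s)-\sigma(-t)|=|s-t| .$$

When $\alpha=1$, this makes the differences of $v\mapsto\log\|q-vp\|_1$ approximate martingales, even far from alignment. After the collapse, that function equals $\log|r_l-v|$ up to a constant. The logarithmic potential of the limiting ratio can therefore be read from the inputs.

## 5 Feature Preservation at Large Depth

**Regularity Conditions.** The prior $\pi$ is symmetric and does not depend on $H$. After rescaling $w\sim\pi$ by a constant, the following hold for some $\alpha\in(0,2)$ and $\gamma_0>0$.

- **A.1** $\mathbb P(|w|^\alpha>s)=s^{-1}+O(s^{-1-\gamma_0})$ as $s\to\infty$.
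- **A.2** $|\mathbb Ee^{itw}|=O(|t|^{-\gamma_0})$ as $|t|\to\infty$.

For $\lambda\sim\mathrm{BetaPrime}(a_\pi,b)$ and all $s>0$, we have $|\mathbb P(\lambda>s)-cs^{-b}|\le Cs^{-b-1}$ and $\mathbb P(\lambda<s)\le Cs^{a_\pi}$. Conditioning on the Laplace or Gaussian factor gives A.1 with $\alpha=2b$, and conditioning on $\lambda$ gives A.2. So the conditions hold for the horseshoe, and for the marginal R2D2 prior with any $a_\pi>0$ and $0<b<1$. They also hold for symmetric stable laws with $\alpha<2$.

**Theorem 1 (Collapse and freezing).** *Assume A.1–A.2. There are $c,C,H_0>0$, depending only on $\pi$, such that the following holds for all $H\ge H_0$, all $d$, all $x,x'\in\mathbb R^d_+\setminus\{0\}$ and all $L\le\bar L$. With probability at least $1-Ce^{-cL/\log H}-e^{-H^{1/4}}$, both representations are nonzero up to layer $\bar L$, and*

1. *$\delta_l\le Ce^{-cl/\log H}$ and $|\log(r_l/r_L)|\le Ce^{-cL/\log H}$ for all $L\le l\le\bar L$;*
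2. *$f_L(x')/f_L(x)$ is positive, and its logarithm is within $Ce^{-cL/\log H}$ of $\log r_L$.*

*Conversely, if $x,x'$ are not proportional, there is $C'$, depending also on the inputs, such that for all $t>0$,*
$$\mathbb P\big(\delta_l\ge\delta_0/2\text{ for all }l\le t\log H\big)\ge1-C't .$$

**Theorem 2 (The surviving feature has full support).** *Assume A.1–A.2. Let $x_1,\dots,x_k\in\mathbb R^d_+\setminus\{0\}$ be pairwise non-proportional, let $a\in(0,\infty)^k$, and let $\eta>0$. There are $c,H_0>0$ such that, for all $H\ge H_0$ and all $2\log H\le L\le\bar L$,*
$$\mathbb P\left(\max_{m\le k}\left|\frac{f_L(x_m)}{f_L(x_1)}-\frac{a_m}{a_1}\right|\le\eta\right)\ge c .$$

**Theorem 3 (Exact law at tail index one).** *Assume A.1–A.2 with $\alpha=1$, and let $x,x'\in\mathbb R_+^d\setminus\{0\}$ be non-proportional. Let $H\to\infty$ and $L/\log H\to\infty$ with $L\le\bar L$. Then $f_L(x')/f_L(x)$ converges in law to a positive random variable $\rho$ that has a density. Its law is given by*
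$$\mathbb E\rho^{\,i\xi}=\frac{\tanh\pi\xi}{\pi\xi}\int e^{i\xi u}\,\mu(du),\qquad \xi\in\mathbb R,\tag{1}$$
*where the finite signed measure $\mu$ is the second derivative of $u\mapsto\log\|x'-e^ux\|_1$. Moreover,*
$$\mathbb E\log|\rho-v|=\log\frac{\|x'-vx\|_1}{\|x\|_1}\qquad\text{for every }v\ge0.\tag{2}$$

**Remark.** Suppose $x,x'$ have disjoint supports and equal $\ell^1$ norms. Then $\mu$ is the logistic law, and (1) equals $1/\cosh\pi\xi$. So $\rho$ is the square of a standard Cauchy variable, and $f_L(x')/(f_L(x)+f_L(x'))$ converges to the arcsine law $\mathrm{Beta}(1/2,1/2)$.

Theorem 2 has a direct consequence for inference. Use the predictor $\vartheta(x)=\vartheta_0+\log|f_L(x)/f_L(x_1)|$ with an independent $\vartheta_0\sim\mathcal N(0,1)$, setting the logarithm to zero when it is undefined.

**Corollary 1.** *In the setting of Theorem 2, observe $n$ independent responses at each $x_m$, with standard Gaussian noise and an arbitrary true mean vector $\vartheta^*\in\mathbb R^k$. For any $H_n\to\infty$ and any $2\log H_n\le L_n\le\exp(H_n^{1/4})$, the posterior of $(\vartheta(x_m))_{m\le k}$ is consistent at $\vartheta^*$.*

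## 6 Discussion

**Tail Versus Concentration at Zero.** The results hold for every fixed $a_\pi>0$, and the law (1) is the same for the horseshoe, the Cauchy prior and the marginal R2D2 prior with $b=1/2$. In this limit, preservation through depth is a property of the tail.

**Independent and Shared Scales.** The algorithm of [1] shares one variable $\xi_l$ across a layer. Under that joint prior, the weights given $\xi_l$ are i.i.d. with all moments finite, so A.1 fails. Our results apply when each weight has its own heavy-tailed scale.

**Limitations.** We treat fully connected networks without biases or skip connections, on nonnegative inputs. The limit law is identified only for two inputs and $\alpha=1$. The constant $c$ in Theorem 1 is not explicit. The results concern the prior and the exact posterior, and say nothing about variational approximations.

## 7 Conclusion

In a bias-free ReLU network with i.i.d. weights satisfying A.1–A.2, the representation of nonnegative inputs collapses to one feature after order $\log H$ layers. That feature is random, has full support among positive patterns, and survives to depth $\exp(H^{1/4})$. At tail index one, its two-input limit law is explicit and encodes the $\ell^1$ geometry of the pair.

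# Appendix

**Overview.** Section A collects estimates for weighted sums. Section B shows how features are created and come to dominate a layer. Section C studies the difference between two inputs over one layer, and Section D proves contraction near alignment. Section E proves the results of Section 5.

Throughout, $H$ is large, and $c,C,\gamma$ are positive constants that may change between lines. They do not depend on $H$ or on the current state. Put $\bar\alpha=\min(\alpha,1)$. Define $T\in[\log H,2\log H]$ and $N$ by
$$N=HT=e^T .$$
We may take $\tau_l^\alpha=2/N$. We write $|\cdot|$ for the maximum norm on $\mathbb R^k$.

A *state* is a finite family $(y_j)$ in $\mathbb R^k_+$, and its *mass* is $\sum_j|y_j|^\alpha$. Layer $l$ has the state $y_j=(h^l_j(x_1),\dots,h_j^l(x_k))$. The states form a Markov chain. Marking the next layer by a prime,
$$y_i'=(2/N)^{1/\alpha}\sigma(Z_i),\qquad i\le H,$$
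where the $Z_i$ are independent copies of $Z=\sum_jw_jy_j$.

The *spectral measure* of a state is $\Gamma=\sum_{y_j\neq0}|y_j|^\alpha\delta_{y_j/|y_j|}$. Such measures carry the weak topology. A *test function* is a nonnegative Lipschitz function on $\{y\in\mathbb R_+^k:|y|=1\}$, extended homogeneously with degree $\alpha$. Then $\Gamma(g)=\sum_jg(y_j)$ and $\Gamma'(g)=N^{-1}\sum_i2g(\sigma Z_i)$.

## A Weighted Sums

**Lemma 1.** *Let $U=\sum_jw_ja_j$ with $a_j\in\mathbb R^k$ and $M=\sum_j|a_j|^\alpha>0$.*

*(a) $\mathbb P(|U|^\alpha>s)\le CM/s$ for $s>0$.*

*(b) $\sup_z\mathbb P(|U-z|^\alpha\le s)\le C(s/M)^\gamma$ for $s>0$.*

*(c) Let $G\ge0$ be positively homogeneous of degree $\alpha$, with $|G(z)-G(z')|\le C|z-z'|^{\bar\alpha}(|z|+|z'|)^{\alpha-\bar\alpha}$. If $M\le K$ and $s\ge1$, then*
$$\mathbb E\Big|\mathbf 1\{G(U)>s\}-\sum_j\mathbf 1\{G(w_ja_j)>s\}\Big|\le C_{G,K}\,s^{-1-\gamma}.$$

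*Proof.* (a) A.1 gives $\mathbb P(|w|^\alpha>s)\le C/s$ and $\mathbb E[w^2;|w|^\alpha\le s]\le Cs^{2/\alpha-1}$ for all $s>0$. Use a union bound for terms with $|w_ja_j|^\alpha>s$, and Chebyshev's inequality for the others.

(b) By A.1, $1-\mathbb Ee^{itw}\sim c_\alpha|t|^\alpha$ at zero for some $c_\alpha>0$. By A.2, $|\mathbb Ee^{itw}|<1$ for $t\ne0$. Together with the decay in A.2, this gives $|\mathbb Ee^{itw}|\le(1+|t|^\alpha)^{-\gamma}$ for some $\gamma<1/2$. So some coordinate of $U$ has characteristic function bounded by $(1+|t|^\alpha M/k)^{-\gamma}$. Now apply Esseen's inequality [20]:
$$\sup_z\mathbb P(|X-z|\le u)\le Cu\int_{|t|\le1/u}|\mathbb Ee^{itX}|\,dt .$$

(c) We may assume $s$ is large. Call a term *big* if $|w_ja_j|^\alpha>s^{3/4}$. Let $B$ be the event that two terms are big, or that the sum of the non-big terms has norm above $s^{7/(8\alpha)}$. The non-big terms are symmetric, bounded by $s^{3/(4\alpha)}$, and have total variance at most $Cs^{3/(2\alpha)}$. Bernstein's inequality and independence give
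$$\mathbb P(B)+\sum_j\mathbb P(G(w_ja_j)>s,\,B)\le Cs^{-3/2}.$$
Off $B$, the difference in (c) is at most one, and it vanishes unless exactly one term $j$ is big. Discard the event that $|w_ja_j|^\alpha>s^{17/16}$ for some $j$, which has probability $O(s^{-17/16})$. Then $|G(U)-G(w_ja_j)|\le Cs^{31/32}$. The indicators can differ only if $|G(w_ja_j)-s|\le Cs^{31/32}$. Since $G(w_ja_j)=|w_j|^\alpha G(\pm a_j)$, A.1 bounds the sum over $j$ of these probabilities by $Cs^{-1-\gamma}$. ∎

For a test function $g$ and states of bounded mass, part (c) and A.1 yield
$$\mathbb P(2g(\sigma Z)>s)=\Gamma(g)/s+O(s^{-1-\gamma}),\qquad s\ge1.\tag{3}$$

We also use the stable central limit theorem. If the spectral measures of a sequence of states converge to $\Gamma$ and $\max_j|y_j|\to0$, then
$$\mathbb Ee^{i\langle u,Z\rangle}\to\exp\{-c_\alpha\Gamma(|\langle u,\cdot\rangle|^\alpha)\}.\tag{4}$$
This follows from the expansion of $\mathbb Ee^{itw}$ at zero. The limit law has support $\operatorname{span}(\operatorname{supp}\Gamma)$. Indeed, its small jumps sum to nearly zero with positive probability, and its remaining jumps can approximate any finite linear combination of points of $\operatorname{supp}\Gamma$.

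## B Creation and Domination of Features

**Lemma 2.** *Let $g$ be a test function, and let $K,\eta,t>0$.*

*(a) From a state of mass at most $K$, with probability at least $1-C_{g,K,\eta}\,t$, all layers $1\le l\le tT$ satisfy $|\Gamma_l(g)-\Gamma_0(g)|\le\eta$ and $\max_j|y_j|^\alpha\le\eta$.*

*(b) Let $\mathcal K$ be a compact set of measures, and let $\mathcal K'$ be a compact neighbourhood of it. Suppose each $\Gamma\in\mathcal K$ admits $z\in\operatorname{span}(\operatorname{supp}\Gamma)$ with $g(\sigma z)>0$. There is $a>0$ such that, from any state with $\Gamma_0\in\mathcal K$, the chain visits $\mathcal K'\cap\{\Gamma(g)\ge a\}$ within $tT$ layers with probability at least $1/2$.*

*(c) Let $a,B>0$. From a state of mass at most $K$ with $\Gamma_0(g)\ge a$, the following event has probability bounded below. In one of the first $tT$ layers, some neuron has $g(y_i)\ge B$, and the others have total mass at most $K+2$.*

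*Proof.* Write $V=2g(\sigma Z)$.

(a) Stop when the mass first exceeds $K+1$. Before that time, (3) gives
$$\mathbb E(V\wedge N)=T\Gamma(g)+O(1),\qquad\mathbb E(V\wedge N)^2\le CN,\qquad H\,\mathbb P(V>N)\le C/T .$$
So, outside an event of conditional probability $C/T$, the increment of $\Gamma(g)$ equals a variable with conditional mean $O(1/T)$ and variance $O(1/T)$. Apply Doob's inequality to $\Gamma(g)$ and to the mass. Finally, $H\,\mathbb P(2|Z|^\alpha>\eta N)\le C/T$.

(b) Use (4) and compactness, shrinking $\mathcal K'$ if necessary. There are $b_0,\eta>0$ such that $\mathbb E(V\wedge1)\ge b_0$ whenever $\Gamma\in\mathcal K'$ and $\max_j|y_j|^\alpha\le\eta$. Call such states admissible. Apply (a) to finitely many test functions and decrease $t$. Then layers $1,\dots,n=\lfloor tT\rfloor$ are all admissible with probability at least $3/4$.

Fix $R$ large and then $\lambda$ large. For an admissible state with $\Gamma(g)\le1/\lambda$, we bound the integral below over $[0,1]$ by admissibility and over $[R,\infty)$ by (3):
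$$\frac N\lambda\,\mathbb E(1-e^{-\lambda V/N})=\int_0^\infty e^{-\lambda s/N}\mathbb P(V>s)\,ds\ge\frac{b_0}2+\Gamma(g)\{T-\log(\lambda R)-1\}\ge T\Gamma(g)+\frac{b_0}4 .$$
Hence $\mathbb Ee^{-\lambda\Gamma'(g)}\le\exp\{-\lambda\Gamma(g)-\lambda b_0/(4T)\}$. The probability that layers $1,\dots,n$ are all admissible with $\Gamma_l(g)\le1/\lambda$ is therefore at most $\exp\{1-(n-1)\lambda b_0/(4T)\}$. This is below $1/4$ for large $\lambda$. Take $a=1/\lambda$.

(c) Increase $B$ so that at most one neuron can qualify. Suppose the current mass is at most $K+1$ and $\Gamma(g)\ge a/2$. By (3), independence of the neurons and (a), the next layer qualifies with probability at least $c/T$. After decreasing $t$, part (a) shows that these two conditions persist for $tT$ layers with probability at least $1/2$. The success probability $P$ thus satisfies $P\ge(c/T)\lfloor tT\rfloor(1/2-P)$. ∎

## C The Difference Between Two Inputs

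Let $k=2$, $y_j=(p_j,q_j)$ and $e_j=q_j-p_j$. Assume $e\ne0$, and rescale the state so that $\sum_j|e_j|^\alpha=1$. Write $Z=(P,Q)$ and $U=Q-P$. Define
$$\theta(z)=1\wedge\frac{|z_2-z_1|^\alpha}{|z|^\alpha},\qquad\beta=\Big(\frac{|P|\wedge|Q|}{|U|}\Big)^{\bar\alpha}\mathbf 1\{PQ<0\},$$
with $\theta(0)=0$. Note that $PQ<0$ implies $\theta(Z)=1$. With $\theta_j=\theta(y_j)$ and a small exponent $\nu$ fixed in Lemma 3, put
$$M=\sum_j|y_j|^\alpha\ge1,\qquad\Lambda=T\wedge\log M,\qquad A=\sum_j|e_j|^\alpha\theta_j^\nu,\qquad D=\sum_j|e_j|^{2\alpha}.$$
Both $A$ and $D$ lie in $[0,1]$. The first measures exposure to the ReLU kink. The second measures how much of the difference sits on individual neurons. For a general state these quantities are computed after the rescaling above, and $A=D=0$ if $e=0$.

**Lemma 3.** *There is $\nu\in(0,1)$ such that, for all $R\ge1$,*
$$\mathbb E[|U|^\alpha\beta]\le C(A+M^{-\gamma}),\qquad\mathbb E[(|U|^\alpha-R)_+\beta]\le C(M/R)^\gamma,$$
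$$\mathbb E[(|U|^\alpha\wedge N)\,\theta(Z)^\nu]\le A(T-\Lambda)+C .$$

*Proof.* Let $s\ge1$ and $E_j=\{|w_je_j|^\alpha>s\}$. For any random variable $h\in[0,1]$, Lemma 1(c) and A.1 give
$$\mathbb E[h;|U|^\alpha>s]\le\frac1s\sum_{j:\,e_j\ne0}|e_j|^\alpha\,\mathbb E[h\mid E_j]+Cs^{-1-\gamma}.\tag{5}$$
Fix $j$ and condition on $E_j$. Put $\lambda=s/(M\theta_j)$, so that $|w_jy_j|^\alpha>\lambda M$. Let $Z^-$ and $U^-$ be the sums without term $j$. The conditional bounds below are trivial for bounded $s$, so we take $s$ large.

*Large $\lambda$.* Outside an event of probability $Cs^{-1/2}+C\lambda^{-1/2}$, Lemma 1(a) gives $|U^-|^\alpha\le s^{1/2}$ and $|Z^-|^\alpha\le\lambda^{1/2}M$. For $\lambda$ above a constant, it follows that
$$\theta(Z)\le\theta_j(1+Cs^{-\gamma}+C\lambda^{-\gamma})\le2\theta_j .$$
If $\theta_j<1/2$, this forces $\beta=0$. Now suppose $\theta_j\ge1/2$. The coordinates of $w_jy_j$ do not have opposite signs, so $PQ<0$ implies $|P|\wedge|Q|\le|Z^-|$. Thus $\beta\le C\lambda^{-\gamma}$. For all $\lambda\ge1$ and $\nu\le1$ we obtain
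$$\mathbb E[\theta(Z)^\nu\mid E_j]\le\theta_j^\nu+Cs^{-\gamma}+C\lambda^{-\gamma},\qquad\mathbb E[\beta\mid E_j]\le Cs^{-\gamma}+C\lambda^{-\gamma}.\tag{6}$$

*The range $s\le M$.* We claim that
$$\theta(Z)\le C(s/M)^{1/4}\quad\text{outside an event of probability }Cs^{-\gamma}+C(s/M)^\gamma.\tag{7}$$
If $|y_j|^\alpha>M/2$, then $\theta_j\le2/M$ and $\lambda\ge s/2$, so the previous paragraph applies. Otherwise, apply Lemma 1(b) to $Z^-$. It gives $|Z|^\alpha\ge(sM)^{1/2}$ except with probability $C(s/M)^\gamma$. By A.1 and Lemma 1(a), $|U|^\alpha\le s(M/s)^{1/4}$ except with probability $C(s/M)^{1/4}$. This proves (7).

*Integration.* Since $\beta>0$ requires $\theta(Z)=1$, (6) and (7) give, for some $\gamma_1\in(0,1)$,
$$\mathbb E[\beta\mid E_j]\le Cs^{-\gamma_1}+C\min\{s/M,\;M\theta_j/s\}^{\gamma_1}.$$
Set $\nu=\gamma_1/2$. The last term has integral $C\theta_j^\nu$ against $ds/s$ over $(0,\infty)$. Integrating (5) over $s>R$ therefore yields
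$$\mathbb E[(|U|^\alpha-R)_+\beta]\le CR^{-\gamma}+C\min\{A,(M/R)^{\gamma}\}.$$
This proves the second claim. Also,
$$\mathbb P(PQ<0)\le\mathbb P(|U|^\alpha>M^{1/2})+\mathbb P(|Z|^\alpha\le M^{1/2})\le CM^{-\gamma}.$$
So $\mathbb E[(|U|^\alpha\wedge R)\beta]\le CRM^{-\gamma}$. Taking $R$ to be a small power of $M$ proves the first claim.

Finally, $s/M\le\lambda$, so (6) and (7) give
$$\mathbb E[\theta(Z)^\nu\mid E_j]\le\theta_j^\nu\mathbf 1\{\lambda\ge1\}+Cs^{-\gamma}+C\min(\lambda,1/\lambda)^\gamma .$$
Its integral against $ds/s$ over $[1,N]$ is at most $\theta_j^\nu\{T-\Lambda+\log(1/\theta_j)\}+C$. Since $\theta^\nu\log(1/\theta)$ is bounded, (5) proves the third claim. ∎

Let $V=2|\sigma Q-\sigma P|^\alpha$. Over one layer, $\sum_j|e_j|^\alpha$ is multiplied by $S=N^{-1}\sum_{i\le H}V_i$. Put $\Delta=\log\max(S,1/2)$.

**Lemma 4.** *The following hold uniformly over states.*

*(a) $\mathbb P(S<1/2)\le e^{-H^{1/3}}$, $\ |\mathbb E\Delta|\le C/T$, and $\mathbb E[\Delta^2e^{|\Delta|/2}]\le C/T$.*

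*(b) There is a number $\kappa$, depending only on $H$ and $\alpha$, such that for each $\varepsilon>0$ and $H\ge H_\varepsilon$,*
$$T\,|\mathbb E\Delta-\kappa|\le\varepsilon+C_\varepsilon D+C\,\mathbb E[|U|^\alpha\beta].$$
*If $\alpha=1$, the last term can be replaced by $C\min\{1,(M/\sqrt N)^\gamma\}$.*

*(c) $\mathbb ED'\le C/T$, $\ \operatorname{Var}A'\le C/T$, and $\mathbb EA'\le A+(C-\Lambda A)/T$.*

*Proof.* Put $u_\pm=|\sigma(\pm Q)-\sigma(\pm P)|^\alpha$. By symmetry, $V$ has the law of $2u_+$ or $2u_-$ chosen by a fair coin. If $PQ\ge0$, then $\{u_+,u_-\}=\{|U|^\alpha,0\}$. If $PQ<0$, then $\{u_+,u_-\}=\{|P|^\alpha,|Q|^\alpha\}$ and $|U|=|P|+|Q|$.

Let $V_0=2|U|^\alpha$ when the coin selects the larger of $u_\pm$, with ties resolved in favour of $u_+$. Let $V_0=0$ otherwise. By Lemma 3,
$$\mathbb E|V-V_0|\le C\,\mathbb E[|U|^\alpha\beta]\le C.\tag{8}$$
Lemma 1(c) gives $\mathbb P(V_0>s)=1/s+O(s^{-1-\gamma})$. Since also $V\le2|U|^\alpha$, we obtain, for $s\ge1$,
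$$\mathbb E(V\wedge s)=\log s+O(1),\qquad\mathbb P(V>s)\le C/s.\tag{9}$$

(a) Truncate each $V_i$ at $N^{3/5}$. The truncated version of $S$ has mean $3/5+O(1/T)$. Its summands are nonnegative, and their second moments sum to at most $CN^{-2/5}$. The sub-Gaussian lower tail bound for nonnegative summands proves the first claim.

Next let $\bar S=N^{-1}\sum_i(V_i\wedge N)$. By (9),
$$|\mathbb E\bar S-1|+\mathbb E(\bar S-1)^2+\mathbb E(S-\bar S)^{3/4}+\mathbb P(S\ne\bar S)\le C/T.\tag{10}$$
Both $|\Delta-(\bar S-1)|$ and $\Delta^2e^{|\Delta|/2}$ are at most $C(\bar S-1)^2+C(S-\bar S)^{3/4}$. This proves the other claims.

(b) As $D\to0$, $U$ converges in law to a fixed stable variable. Let $V_*$ be the corresponding version of $V_0$, and let $\kappa$ be the value of $\mathbb E\Delta$ computed with $V_*$. The tail expansion of $V_0$ is uniform and passes to $V_*$. By dominated convergence,
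$$\int_0^\infty|\mathbb P(V_0>s)-\mathbb P(V_*>s)|\,ds\le\varepsilon/8+C_\varepsilon D.\tag{11}$$

The function $F(u)=\int_0^T(e^{-t}-e^{-tu})\,dt/t$ equals $\log u+O(e^{-T/2})$ for $u\ge1/2$, and is $O(\log T)$ on $[0,1/2]$. By (a), $\mathbb E\Delta=\mathbb EF(S)+o(1/T)$. Moreover,
$$\mathbb Ee^{-tS}=\Big(1-\frac{\varphi(t)}N\Big)^H,\qquad\varphi(t)=N\,\mathbb E(1-e^{-tV/N})=t\int_0^\infty e^{-ts/N}\mathbb P(V>s)\,ds .$$
Define $\varphi_0$ and $\varphi_*$ likewise from $V_0$ and $V_*$. For $t\le T$, restricting the integral to $s\le N/T$ and using (9) gives $\varphi(t),\varphi_*(t)\ge tT/3$. The two Laplace transforms thus differ by at most $e^{-t/4}|\varphi-\varphi_*|/T$. Therefore
$$T|\mathbb E\Delta-\kappa|\le4\sup_{t\le T}|\varphi(t)-\varphi_*(t)|/t+o(1).$$
Now (8) and (11) give the first bound.

If $\alpha=1$, then $u_++u_-=|U|$, and so
$$0\le\varphi(t)-\varphi_0(t)=\frac N2\,\mathbb E\big[(1-e^{-2tu_+/N})(1-e^{-2tu_-/N})\big]\le t\,\mathbb E\big[|U|\beta\min(1,2T|U|/N)\big].$$
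Split at $|U|=2\sqrt N$ and apply Lemma 3.

(c) Outside an event of probability $C/T$, we have $D'\le4N^{-2}\sum_i(V_i\wedge N)^2$. This proves the first claim.

Put $h_i=\theta(Z_i)^\nu$. When $V_i>0$ we have $\theta(\sigma Z_i)=\theta(Z_i)$, so $A'=\sum_iV_ih_i/\sum_iV_i$. Let
$$X=N^{-1}\sum_i(V_i\wedge N)h_i,\qquad m=\mathbb EX/\mathbb E\bar S,\qquad Y=X-m\bar S .$$
Then $\mathbb EY=0$ and $\mathbb EY^2\le C/T$. Considering $\bar S\ge1/2$ and $\bar S<1/2$ separately, with $0/0=0$, we find
$$|X/\bar S-m-Y|\le2|Y||1-\bar S|+8(1-\bar S)^2,\qquad|X/\bar S-m|\le2|Y|+2|1-\bar S| .$$
With (10), this gives $\operatorname{Var}A'\le C/T$ and $\mathbb EA'=\mathbb EX+O(1/T)$. Since $\theta$ is even, the coupling in (8) gives
$$T\,\mathbb EX\le\mathbb E[(|U|^\alpha\wedge N)\theta(Z)^\nu]+C.$$
Lemma 3 finishes the proof. ∎

## D Contraction Near Alignment

Let $p,q$ be the nonzero representations of two inputs. For $0<v<\infty$, apply Section C to the state $(vp_j,q_j)$. For $v=0$ use $(0,q_j)$, and for $v=\infty$ use $(p_j,0)$. This defines $A_v,D_v,M_v,\Lambda_v,S_v,\Delta_v$. Put
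$$\Phi(v)=\|q-vp\|^\alpha,\qquad\Phi(\infty)=\|p\|^\alpha,$$
so that $\Phi'(v)=S_v\Phi(v)$. Let $\zeta$ be the first layer at which $\Phi(0)$ or $\Phi(\infty)$ falls below half its previous value. By Lemma 4(a),
$$\mathbb P(\zeta\le\bar L)\le2\bar Le^{-H^{1/3}}\le e^{-H^{1/4}}.\tag{12}$$

For $\varepsilon\in(0,1]$, define
$$\Psi(v)=\begin{cases}\log\Phi(v)+\varepsilon(A_v+D_v),&0<v<\infty,\\ \log\Phi(v)-\varepsilon D_v,&v\in\{0,\infty\},\end{cases}$$
$$\frac1{\mathcal V}=e^{\{\Psi(0)+\Psi(\infty)\}/\alpha}\int_0^\infty e^{-2\Psi(v)/\alpha}\,dv .$$
Both $\mathcal V$ and $\delta$ are unchanged when $p$ and $q$ are rescaled separately. Take $\|p\|=\|q\|=1$, and let $v_*$ attain $\delta$. The quasi-triangle inequality gives
$$\|q-vp\|\asymp\delta+|v-v_*|,\qquad\text{hence}\qquad\mathcal V\asymp\delta,\tag{13}$$
with constants independent of $\varepsilon$.

**Lemma 5.** *There are $\varepsilon,\delta_*,c>0$ and $s\in(0,\alpha/8]$ such that, whenever $\delta\le\delta_*$,*
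$$\mathbb E[(\mathcal V')^s;\zeta>1]\le(1-c/T)\,\mathcal V^s .$$

*Proof.* Exact alignment is preserved by every layer, so assume $\delta>0$. Let $\mathsf m$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-2\Psi(v)/\alpha}$. By (13), its density is comparable to $\delta/(\delta+|v-v_*|)^2$.

Let $\xi_v$ be $\Psi'(v)-\Psi(v)$ with $\log S_v$ replaced by $\Delta_v\ge\log S_v$. On $\{\zeta>1\}$, this replacement changes nothing for $v\in\{0,\infty\}$. On that event, Jensen's inequality gives
$$\mathcal V'\le\mathcal Ve^{\Xi},\qquad\Xi=\frac1\alpha\Big(2\int\xi_v\,\mathsf m(dv)-\xi_0-\xi_\infty\Big).\tag{14}$$

*Step 1: the mean of $\Xi$.* Take $H$ so large that $\varepsilon T\ge C_\varepsilon$. For $0<v<\infty$, Lemmas 3 and 4 give
$$T(\mathbb E\xi_v-\kappa)\le C\varepsilon+CM_v^{-\gamma}+(C-\varepsilon\Lambda_v)A_v .$$
The right side is always at most $C$. For large $H$ it is at most $C\varepsilon$ once $M_v$ exceeds a constant depending on $\varepsilon$. Since $M_v\ge1/\Phi(v)$, the remaining $v$ have $\mathsf m$-measure at most $C_\varepsilon\delta$.

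For $v\in\{0,\infty\}$ we have $\beta=0$, so $T(\kappa-\mathbb E\xi_v)\le C\varepsilon$. The terms $\kappa$ cancel in (14). Thus $\mathbb E\Xi\le C\varepsilon/T$ if $\delta\le\delta_*(\varepsilon)$.

By Lemma 4(a,c), the convex function $u^2e^{|u|/2}$ has expectation at most $C/T$ at each $u=\xi_v-\mathbb E\xi_v$. By Jensen's inequality, the same holds at $u=\alpha(\Xi-\mathbb E\Xi)/4$. For $s\le\alpha/8$, it follows that
$$\mathbb Ee^{s\Xi}\le1+C(s\varepsilon+s^2)/T.\tag{15}$$

*Step 2: a strict gain.* Let $K,B$ be large constants. Let $G_i$ be the event that:

- neuron $i$ has $P_i>(BN/2)^{1/\alpha}$, and $v_0=Q_i/P_i$ satisfies $|v_0-v_*|\le K\delta$;
- the other neurons contribute at most $2\Phi(v)$ to $\Phi'(v)$, for each $v\in\{0,v_0,\infty\}$.

By (3), $\mathbb P(P_i>(BN/2)^{1/\alpha})\sim1/(BN)$. By Lemma 1(a),
$$\mathbb P\big(|Q_i-v_*P_i|^\alpha>(K\delta)^\alpha BN/2\big)\le C/(K^\alpha BN).$$
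Fix $K$ so that $C/K^\alpha\le1/2$. For small $\delta_*$, the first condition implies $v_0\in[1/2,2]$. Given neuron $i$, the second condition has probability $1-O(1/T)$ by Lemma 4(a). The events $G_i$ are disjoint for $B>2$, so their union $G$ has probability at least $c/(BT)$.

On $G_i$, put $R=p_i'\ge B^{1/\alpha}$. Then $\zeta>1$, $\|p'\|\asymp\|q'\|\asymp R$ and $\|q'-v_0p'\|\le C\delta$. By (13),
$$\mathcal V'/\mathcal V\le C/R .$$
On the other hand, $\|q'-vp'\|\ge R|v-v_0|$ for every $v$. Hence
$$\frac1\alpha\int\Delta_v\,\mathsf m(dv)\ge\log R+\int\log\frac{|v-v_0|}{\|q-vp\|}\,\mathsf m(dv)\ge\log R-C ,$$
where the last step uses (13) and the substitution $v=v_*+\delta u$. So $e^\Xi\ge c_1$ on $G$, with $c_1\in(0,1)$ independent of $B$ and $\varepsilon$.

Fix $B$ so that $\mathcal V'/\mathcal V\le c_1/2$ on $G$. Then $e^{s\Xi}-(\mathcal V'/\mathcal V)^s\ge cs$ on $G$. With (14) and (15),
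$$\mathbb E[(\mathcal V'/\mathcal V)^s;\zeta>1]\le1+s(C\varepsilon+Cs-c)/T .$$
Here $c$ and $C$ do not depend on $\varepsilon$ or $s$. Choose both small. ∎

## E Proofs of the Main Results

**Proof of Theorem 1.**

*Step 1: reaching alignment.* Normalize $\|p\|=\|q\|=1$. The spectral measure then lies in the compact set $\mathcal K=\{\Gamma:\Gamma(y_1^\alpha)=\Gamma(y_2^\alpha)=1\}$. For $\Gamma\in\mathcal K$, the span of the support is either $\mathbb R^2$ or the diagonal.

Take a test function $g\le1$ on the sphere that is positive at $(1,1)$ and supported where both coordinates are at least $1/2$. Lemma 2(b,c) produces, with probability bounded below, a layer among the first $T$ in which one such neuron dominates. In that layer $\delta\le CB^{-1/\alpha}$. So for each $\eta>0$, from every state, the chain reaches $\{\delta\le\eta\}$ within $T$ layers with probability at least $c_\eta>0$.

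*Step 2: global contraction.* Let $\tau$ be the first layer with $\delta_l>\delta_*$. Lemma 5, (13) and optional stopping give
$$\mathbb E[e^{c\tau/T};\tau<\zeta]\le C_1\delta_0^s,\qquad e^{cl/T}\,\mathbb E[\delta_l^s;l<\tau\wedge\zeta]\le C_1\delta_0^s .$$
Choose $\eta$ with $C_1\eta^s\le1/4$, and let $\tau'$ be the hitting time of $\{\delta\le\eta\}$. By Step 1, after decreasing $c$, we have $\mathbb Ee^{c(\tau'\wedge\zeta)/T}\le2$.

Let $u_n$ be the supremum of $e^{cl/T}\mathbb E[\delta_l^s;l<\zeta]$ over initial states and $l\le n$. It is finite. Splitting at $\tau$ bounds each such quantity by $C_1\delta_0^s(1+u_n)$. Splitting first at $\tau'$ then gives $u_n\le2+(1+u_n)/2$, so $u_n\le5$. Therefore
$$\mathbb E[\delta_l^s;l<\zeta]\le C\delta_0^s\,e^{-cl/T}.\tag{16}$$

*Step 3: freezing.* Put $n=\lceil T\rceil$, and let $v_m$ attain $\delta_{mn}$. For fixed $v$, Lemma 4(a) shows that the process
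$$\big(\|q_l-vp_l\|/\|q_l\|\big)^s\,\mathbf 1\{l<\zeta\}$$
grows in conditional mean by a factor of at most $1+C/T$ per layer. Let $\eta\le1/4$ and $\eta_m=\eta e^{-cm/(2s)}$. Apply the maximal inequality on each block of $n$ layers, and then (16). Outside an event of probability
$$C(\delta_0/\eta)^se^{-cm_0/2},\tag{17}$$
we have $\|q_l-v_mp_l\|\le\eta_m\|q_l\|$ whenever $m\ge m_0$, $mn\le l\le(m+1)n$ and $l<\zeta$.

For such $l$, $\delta_l\le\eta_m$. Since $\|\cdot\|^{\bar\alpha}$ is subadditive, also $|\log(r_l/v_m)|\le C\eta_m^{\bar\alpha}$. Consecutive blocks share an endpoint, so $\log r_l$ oscillates by at most $C\eta_{m_0}^{\bar\alpha}$ over $m_0n\le l<\zeta$. Taking $\eta=1/4$ and $m_0=\lfloor L/n\rfloor$, and using (12), proves part 1.

*Step 4: the output.* Condition on layer $L$, and let $v$ attain $\delta_L$. Outside an event of probability $C\delta_L^\gamma$, Lemma 1(a,b) gives
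$$|f_L(x')-vf_L(x)|\le\delta_L^{1/2}\|q_L\|,\qquad|f_L(x')|>\delta_L^{1/4}\|q_L\|.\tag{18}$$
For small $\delta_L$, the output ratio is then positive and its logarithm is within $C\delta_L^\gamma$ of $\log r_L$. This proves part 2.

For the converse, $\delta$ is a continuous function of the spectral measure near $\Gamma_0$, and $\delta_0>0$. Apply Lemma 2(a) to finitely many test functions. ∎

**Proof of Theorem 2.** The span of $\operatorname{supp}\Gamma_0$ consists of the vectors $(\langle u,x_m\rangle)_{m\le k}$ with $u\in\mathbb R^d$. The points $x_m/\|x_m\|_1$ are distinct, so some $u$ gives them distinct projections. Relabel so that these are $t_1<\dots<t_k$. Choose $c_i$ slightly below $t_i$, and put $z^i=(\langle u-c_i\mathbf 1,x_m\rangle)_{m\le k}$. The vectors $\sigma(z^i)$ form a triangular matrix with positive diagonal, so they are linearly independent.

Choose test functions $g_i$ with $g_i(\sigma z^i)>0$. Make their supports so small that any choice of one point from each support is linearly independent. There is an open neighbourhood $\mathcal O$ of $\Gamma_0$ on which the hypothesis of Lemma 2(b) holds for every $g_i$. This is because measures near $\Gamma_0$ have support points near each of its atoms.

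Apply Lemma 2(b) successively to $g_1,\dots,g_k$, each time with $t=1/(k+2)$. At stage $i$, choose the compact neighbourhood inside the open set $\mathcal O\cap\{\Gamma(g_1)>0,\dots,\Gamma(g_{i-1})>0\}$. With probability at least $2^{-k}$, the chain reaches a fixed compact set of measures whose supports span $\mathbb R^k$.

Now apply Lemma 2(b), and then (c), to a test function concentrated near $a/|a|$. For any fixed large $B$, with probability bounded below, some layer $l\le T$ has one neuron of mass at least $B$ with direction near $a/|a|$. The remaining mass is bounded independently of $B$. At the first such layer, every pair of inputs has $\delta\le CB^{-1/\alpha}$, and its ratio is as close as we wish to the corresponding ratio of $a$.

Restart the chain there. Apply (12), (17) with $m_0=0$, and (18) to each pair, choosing the tolerance in (17) small and then $B$ large. For every fixed $L$ with $T\le L\le\bar L$, the required event has conditional probability at least $1/2$. ∎

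**Proof of Theorem 3.** Fix $\psi\in C_c^\infty(\mathbb R)$ and put
$$X_l=\int\log\Phi_l(e^u)\,\psi''(u)\,du,\qquad J(y)=\int\log|e^y-e^u|\,\psi''(u)\,du .$$

*Step 1: uniform bounds.* Since $\int\psi''=0$, we may replace $\Phi$ by $\tilde\Phi=\Phi/(\|p\|+\|q\|)$ in $X_l$. By the triangle inequality,
$$\frac{|r-v|}{1+r}\le\tilde\Phi(v)\le\frac{|r-v|}{1+r}+2\delta .$$
Thus $\log\tilde\Phi(e^u)$ is bounded in $L^2(\operatorname{supp}\psi)$, uniformly over states. Also, $\{u\in\operatorname{supp}\psi:\tilde\Phi(e^u)<\eta\}$ has measure at most $C\eta$. Both statements hold for the lower bound as well. It follows that $X_l$ is bounded, and that $X_l-J(\log r_l)\to0$ uniformly as $\delta_l\to0$.

*Step 2: conservation.* On $\{\zeta>l+1\}$,
$$X_{l+1}-X_l=\int\log S_{e^u}\,\psi''(u)\,du .$$
On that event, the negative part of $\log S_{e^u}$ is bounded in $L^2(\operatorname{supp}\psi)$ by Step 1. By Cauchy–Schwarz and Lemma 4(a), replacing $\log S$ by $\Delta$ and dropping the event changes the conditional expectation by $o(1/T)$.

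Now use the case $\alpha=1$ of Lemma 4(b). The constant $\kappa$ integrates to zero. Since $M_v\le C/\tilde\Phi(v)$ for the relevant $v$, Step 1 shows that the term $\min\{1,(M_v/\sqrt N)^\gamma\}$ has integral $o(1)$. Lemma 4(c) bounds the mean of $D_v$ by $C/T$ at every layer $l\ge1$. Sum over $l<n=\lfloor tT\rfloor$, let $H\to\infty$, and then let $\varepsilon\to0$. For each fixed $t$,
$$\mathbb E[X_n;n<\zeta]\longrightarrow X_0=\int\psi\,d\mu.\tag{19}$$
Here $\Phi_0(v)=\|x'-vx\|_1$ is positive and piecewise linear on $[0,\infty)$, with positive slope at infinity. So $\mu$ is indeed a finite signed measure, and it has exponentially decaying tails.

*Step 3: identification.* We have
$$\log|e^y-e^u|=\max(y,u)-\sum_{j\ge1}e^{-j|y-u|}/j.\tag{20}$$
The second derivative in $u$ is a convolution kernel with Fourier transform
$$1+\sum_{j\ge1}\frac{2\xi^2}{j^2+\xi^2}=\pi\xi\coth\pi\xi .$$
With $\hat\psi(\xi)=\int e^{-i\xi u}\psi(u)\,du$, this gives
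$$J(y)=\frac1{2\pi}\int\pi\xi\coth(\pi\xi)\,\hat\psi(\xi)\,e^{i\xi y}\,d\xi .$$
In particular, $J$ is bounded and Lipschitz.

By Lemma 4(a), $\mathbb E[r_n^{\pm s};n<\zeta]\le r_0^{\pm s}e^{Ct}$. By Theorem 1, the output ratio at depth $L$ is positive and its logarithm is within $Ce^{-ct}$ of $\log r_n$, with probability at least $1-Ce^{-ct}-o(1)$. These logarithms are therefore tight.

Let $\log\rho$ be a subsequential limit. Step 1, (19) and Theorem 1, with $t\to\infty$, give $\mathbb EJ(\log\rho)=\int\psi\,d\mu$. As $\psi$ is arbitrary,
$$\pi\xi\coth(\pi\xi)\,\mathbb E\rho^{\,i\xi}=\int e^{i\xi u}\mu(du).$$
This is (1). It determines the law, so the whole sequence converges.

*Step 4: the potential.* The characteristic function (1) is analytic near zero and is $O(1/|\xi|)$ at infinity. So $\log\rho$ is integrable and has a density in $L^2$. The series in (20) is an $L^2$ function of $y-u$. Its expectation at $y=\log\rho$ is therefore continuous in $u$ and vanishes as $|u|\to\infty$.

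Consequently $\mathbb E\log|\rho-e^u|-\log\Phi_0(e^u)$ is continuous in $u$. By Step 3 its second derivative is zero. It tends to $-\log\|x\|_1$ as $u\to+\infty$, so it equals that constant. This proves (2) for $v>0$, and letting $u\to-\infty$ gives $v=0$. ∎

**Proof of Corollary 1.** Fix $\eta>0$. By Theorem 2, the Euclidean ball of radius $\eta/4$ about $\vartheta^*$ has prior mass at least some $c>0$ for all large $n$. With probability tending to one, the vector of sample means lies in this ball. On that event, the posterior mass outside the ball of radius $\eta$ is at most
$$c^{-1}\exp\big\{-\tfrac n2\big[(3\eta/4)^2-(\eta/2)^2\big]\big\}\longrightarrow0 .\qquad∎$$
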